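\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{asm}{Assumption}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HW}{\textsc{Hogwild!}}
\newcommand{\cdeg}{\overline{\Delta}_{\mathrm C}}

\begin{document}
\title{The Sharp Speedup Threshold of \HW{}\\ on Sparse Strongly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case iteration complexity of \HW{} when the timing of reads and writes may depend on the samples. For a sum of $n$ terms with average conflict degree $\cdeg$, Mania et al.\ proved a linear speedup if each sample overlaps in time with $\tau=\OO(n/\cdeg)$ others and is independent of the vector read for it. We show that the speedup lasts until
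\[
\tau_*=\max\Bigl\{\frac{n}{\cdeg},\ \Bigl(\frac{n}{\cdeg}\Bigr)^{3/4}\frac{M}{\sqrt{\epsilon mL}}\Bigr\},
\]
where $\epsilon$ is the accuracy, $m$ is the strong convexity parameter, and $M$ and $L$ bound the gradients and the smoothness of the terms. For every $\tau$, asynchrony multiplies the iteration count by $\Theta(1+\tau/\tau_*)$. The upper bound needs no independence assumption when the terms are convex. The lower bound holds even under that assumption, and it covers variable step sizes. We also prove a linear speedup with neither independence nor bounded gradients.
\end{abstract}

\section{Introduction}

\HW{} \cite{niu} runs the stochastic gradient method (SGM) on many cores that share one parameter vector and use no locks. Its theory centers on one question: how many samples can overlap in time before the method needs more iterations than serial SGM? Up to that threshold, the speedup is linear.

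Mania et al.\ \cite{mania} gave an answer that assumes nothing about how long different samples take to process. This is important for sparse problems, where the cost of an update depends on the sampled term. Their theorem allows an overlap of
\begin{equation}\label{eq:old}
\tau=\OO\bigl(\min\{n/\cdeg,\ M^2/(\epsilon m^2)\}\bigr).
\end{equation}
It assumes that each sample is independent of the vector read for it, which can fail when a core reads only the coordinates it needs. An appendix of \cite{mania} removes this assumption for smooth terms, at the price of dividing the second bound in \eqref{eq:old} by the squared condition number.

In this paper we find the threshold. It depends on the data through two numbers: a bound $\rho$ on the probability that two samples share a coordinate, and a bound $\omega\ge\rho^2$ on the probability that three samples do. The threshold is
\[
\tau_*=\max\bigl\{1/\rho,\ M/\sqrt{\epsilon mL\omega}\bigr\}.
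\]
One can always take $\rho\asymp\cdeg/n$ and $\omega=\rho^{3/2}$, which gives the formula in the abstract. The range \eqref{eq:old} stops growing at $n/\cdeg$, whereas $\tau_*$ grows without bound as $\epsilon$ decreases.

Theorem~\ref{thm:upper} proves the upper bound, and Theorem~\ref{thm:lower} matches it in all parameters at once. Theorem~\ref{thm:unbounded} treats unbounded gradients. The upper bounds come from one change to the perturbed iterate analysis. We take expectations at an auxiliary point that is fixed before the sample is drawn, so the vector actually read appears only in remainders that can be bounded pathwise.

\subsection{Related work}

Bounded-overlap models go back to Bertsekas and Tsitsiklis \cite{bt}. We take the sampling order, the perturbed iterates and the counting of pairwise conflicts from \cite{mania}.

It is known that smoothness makes a fixed delay harmless at high accuracy \cite{cdr}. De Sa et al.\ \cite{desa} obtained a range of order $M/(L\sqrt\epsilon)$ for single-coordinate updates, with $L$ a Lipschitz constant in expectation. Alistarh et al.\ \cite{alistarh} extended their approach to adaptive schedulers, with a dependence on the dimension, and gave a lower bound for a fixed step size. Nadiradze et al.\ \cite{elastic} proved related bounds for oblivious schedulers. Leblond et al.\ \cite{leblond} and Nguyen et al.\ \cite{nguyen} removed the gradient bound for cores that read the whole vector before sampling. Leblond et al.\ point out that the treatment of dependent reads in \cite{mania} both requires bounded gradients and loses the squared condition number. For convex terms we remove both limitations.

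When delays are independent of the samples, the noise in pending updates cancels and larger delays are tolerable \cite{arjevani,sk,mishchenko,koloskova}. Stich et al.\ \cite{smj}, building on the fixed-delay analysis of \cite{sk}, state a range of order $1/\epsilon$ for \HW{}. Our lower bound rules out such a range once write times may depend on the samples. Dahan et al.\ \cite{dahan} handle data-dependent delays by changing the algorithm to a momentum method on a parameter server. We study \HW{} itself.

\section{Perturbed Stochastic Gradients with an Anchor}

\paragraph{Preliminaries and Notation}
The objective is
\[
f(x)=\frac1n\sum_{i=1}^nf_{e_i}(x),\qquad x\in\RR^d.
\]
Each term $f_e$ is continuously differentiable and depends only on the coordinates in a nonempty set $e$, its hyperedge. A sample $s$ denotes both a uniformly chosen term and its hyperedge. Distinct terms may have the same hyperedge.

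Throughout, $f$ is $m$-strongly convex with minimizer $x^*$, every $\nabla f_e$ is $L$-Lipschitz, and $\kappa=L/m$. The value $L=\infty$ means that no smoothness is assumed. We write $P_s$ for the projection onto the coordinates in $s$. Absolute values of vectors and inequalities between vectors are entrywise. The notation $\OO(\cdot)$ hides only absolute constants. Set
\[
D_s(y,x)=f_s(y)-f_s(x)-\langle\nabla f_s(x),y-x\rangle .
\]
Since $f_s$ ignores the coordinates outside $s$,
\begin{equation}\label{eq:smooth}
|D_s(y,x)|\le\tfrac L2\|P_s(y-x)\|^2,\qquad
\|\nabla f_s(y)-\nabla f_s(x)\|\le L\|P_s(y-x)\|.
\end{equation}

\paragraph{Anchored Iterates}
Let $(\FF_j)$ be a filtration, and let the sample $s_j$ be $\FF_{j+1}$-measurable and independent of $\FF_j$. For a deterministic $x_0$ and deterministic step sizes $0<\gamma_j\le1/m$, consider
\begin{equation}\label{eq:iter}
x_{j+1}=x_j-\gamma_jg_j,\qquad g_j=\nabla f_{s_j}(\hat x_j),\qquad 0\le j<T.
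\end{equation}
The $\hat x_j$ are arbitrary bounded random vectors, so both $\hat x_j$ and $x_j$ may depend on $s_j$. Write
\[
a_j=\EE\|x_j-x^*\|^2,\qquad P_j=P_{s_j},\qquad D_j=D_{s_j},\qquad
\lambda_j=\prod_{i=0}^j(1-\gamma_im/2)^{-1}.
\]
An \emph{anchor} is a bounded $\FF_j$-measurable vector $y_j$. It defines five error terms:
\begin{gather*}
R_0^j=\|g_j\|^2,\qquad R_1^j=\|y_j-x_j\|^2,\qquad R_2^j=\langle g_j,y_j-x_j\rangle,\\
R_3^j=D_j(y_j,\hat x_j),\qquad R_4^j=D_j(x^*,\hat x_j).
\end{gather*}
The next lemma rests on the three-point identity for Bregman divergences \cite{ct}. Similar expansions are common for delayed gradients \cite{ad}. We apply the identity to the sampled term, before taking any expectation.

\begin{lemma}\label{lem:master}
Let $\nu\in\{0,\dots,T-1\}$ be a random index with $\{j\le\nu\}\in\FF_j$ for all $j$. For any anchors,
\[
\EE\bigl[\lambda_\nu\|x_{\nu+1}-x^*\|^2\bigr]\le a_0+\EE\sum_{j\le\nu}\lambda_j\gamma_j\bigl(\gamma_jR_0^j+mR_1^j+2R_2^j+2R_3^j-2R_4^j\bigr).
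\]
\end{lemma}
\begin{proof}
Direct expansion gives
\begin{align*}
\|x_{j+1}-x^*\|^2&=\|x_j-x^*\|^2-2\gamma_j\langle g_j,y_j-x^*\rangle+\gamma_j^2R_0^j+2\gamma_jR_2^j,\\
\langle g_j,y_j-x^*\rangle&=f_{s_j}(y_j)-f_{s_j}(x^*)+R_4^j-R_3^j.
\end{align*}
Write $f_{s_j}(y_j)-f_{s_j}(x^*)=f(y_j)-f(x^*)+\zeta_j$, so that $\EE[\zeta_j\mid\FF_j]=0$. By strong convexity,
\[
2\bigl(f(y_j)-f(x^*)\bigr)\ge m\|y_j-x^*\|^2\ge\tfrac m2\|x_j-x^*\|^2-mR_1^j .
\]
Substitute, multiply by $\lambda_j$, and sum over $j\le\nu$. The squared distances telescope, and $\sum_{j\le\nu}\lambda_j\gamma_j\zeta_j$ has mean zero.
\end{proof}

\section{A Sharp Analysis of \HW{}}

In \HW{}, each core repeats three steps. It draws a sample $s$. It reads the coordinates in $s$ from shared memory, one at a time. It then subtracts a multiple of $\nabla f_s$, evaluated at the values read, by one atomic addition per coordinate. Operations of different cores interleave arbitrarily.

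\subsection{Collisions of two and three samples}

The conflict graph joins two distinct terms when their hyperedges intersect. Let $\cdeg$ and $\Delta_{\mathrm C}$ be its average and maximum degrees. As in \cite{mania}, we take $\cdeg\ge1$ when stating results in terms of $n/\cdeg$.

\begin{definition}
Numbers $\rho\le1$ and $\omega\in[\rho^2,\rho^{3/2}]$ are \emph{collision bounds} if independent samples satisfy
\[
\Pr(s\cap s'\ne\emptyset)\le\rho,\qquad\Pr(s\cap s'\cap s''\ne\emptyset)\le\omega .
\]
\end{definition}

The choice $\rho=(1+\cdeg)/n$, $\omega=\rho^{3/2}$ is always valid, by the standard spectral bound on triangles. Indeed, let $A$ be the adjacency matrix of the conflict graph with ones added on the diagonal. The second probability is at most $\operatorname{tr}(A^3)/n^3\le(\operatorname{tr}A^2)^{3/2}/n^3=\rho^{3/2}$. Conditioning on $s$ shows that $\rho=(1+\Delta_{\mathrm C})/n$, $\omega=\rho^2$ is also valid.

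Fix collision bounds, and let $p_v=\Pr(v\in s)$. Along coordinate $v$, the function $f$ is $m$-strongly convex and $p_vL$-smooth. Also $\rho\ge\min_vp_v$, because hyperedges are nonempty. Hence
\begin{equation}\label{eq:kappa}
m\le L\min_vp_v\le L\rho .
\end{equation}

\begin{lemma}\label{lem:coll}
Let $I$ be a deterministic set of at most $K$ indices, and let $j\notin I$. For $i\in I$, let $z_i$ be any random vector supported on $s_i$ with $\|z_i\|\le b$. Then $Z=\sum_{i\in I}|z_i|$ satisfies
\[
\EE\|P_jZ\|\le bK\rho,\qquad\EE\|P_jZ\|^2\le b^2(K\rho+K^2\omega),\qquad\EE\|Z\|^2\le b^2(K+K^2\rho).
\]
\end{lemma}
\begin{proof}
The norm $\|P_jz_i\|$ is at most $b$ and vanishes unless $s_i\cap s_j\neq\emptyset$. The products $\langle P_j|z_i|,P_j|z_k|\rangle$ and $\langle|z_i|,|z_k|\rangle$ are at most $b^2$. They vanish unless $s_i\cap s_k\cap s_j\ne\emptyset$ and $s_i\cap s_k\ne\emptyset$, respectively. Apply the triangle inequality for the first bound and expand the squares for the other two.
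\end{proof}

\subsection{Executions and assumptions}

Number the samples in the order in which they are drawn, and let sample $j$ use the step size $\gamma_j$. Let $\FF_j$ record everything that happens before $s_j$ is drawn. The scheduler may use the entire past, but it cannot see future samples.

Let $\bar x_j$ be the memory contents when $s_j$ is drawn; this vector is $\FF_j$-measurable. Let $\hat x_j$ hold the values read on $s_j$, and let it agree with $\bar x_j$ elsewhere. Define $x_j$ by \eqref{eq:iter}. After all $T$ samples are complete, the memory holds $x_T$.

\begin{asm}[Bounded overlaps]\label{asm:tau}
All writes complete. The period from the drawing of a sample to its last write meets the corresponding periods of at most $\tau$ other samples.
\end{asm}

\begin{asm}[Bounded gradients]\label{asm:M}
The memory stays in a product of intervals $X$, and $\|\nabla f_e\|\le M$ on $X$ for every term.
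\end{asm}

Both assumptions come from \cite{mania}, and Section~\ref{sec:unbounded} removes the second. By Assumption~\ref{asm:tau}, sample $i$ is complete before sample $i+\tau+1$ is drawn. Thus $g_i$ is $\FF_j$-measurable for $i<j-\tau$, and
\begin{equation}\label{eq:mismatch}
|\bar x_j-x_j|\le\sum_{j-\tau\le i<j}\gamma_i|g_i|,\qquad
|\hat x_j-x_j|,\ |\hat x_j-\bar x_j|\le\sum_{0<|i-j|\le\tau}\gamma_i|g_i|.
\end{equation}
All sums run over samples that are actually drawn.

Under Assumption~\ref{asm:M}, both $\bar x_j$ and $\hat x_j$ lie in $X$, so
\begin{equation}\label{eq:lip}
|D_j(\bar x_j,\hat x_j)|\le2M\|P_j(\bar x_j-\hat x_j)\|.
\end{equation}
Moreover,
\begin{equation}\label{eq:a0}
m^2a_0\le\|\nabla f(x_0)\|^2=\EE\langle\nabla f_s(x_0),\nabla f_{s'}(x_0)\rangle\le\rho M^2 .
\end{equation}
Only accuracies $\epsilon\le\rho M^2/m^2$ are therefore of interest.

\subsection{Bounding the error terms}

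We use two anchors. The first is the memory contents $\bar x_j$. The second is $x_j$ with each of its last $\tau$ gradients replaced by one evaluated at the memory contents when that sample was drawn.

\begin{lemma}\label{lem:errors}
Let Assumptions~\ref{asm:tau} and~\ref{asm:M} hold. Suppose that $\gamma_jm\max\{1,\tau\}\le1$ for all $j$, and that $\gamma_i\le2\gamma_j$ whenever $|i-j|\le\tau$. Put
\[
\mathcal R=\EE\sum_{j<T}\lambda_j\gamma_j\bigl(\gamma_jR_0^j+mR_1^j+2R_2^j+2R_3^j\bigr).
\]
\begin{enumerate}
\item[(i)] There are anchors with $\mathcal R\le24M^2\sum_j\lambda_j\gamma_j^2(1+\tau\rho)$.
\item[(ii)] If $\tau\rho\ge1$ and $L<\infty$, there are anchors with $\mathcal R\le M^2\sum_j\lambda_j\gamma_j^2(1+344\gamma_jL\tau^2\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts $R_0^j\le M^2$.

(i) Take $y_j=\bar x_j$. Each summand in \eqref{eq:mismatch} has norm at most $2\gamma_jM$. Lemma~\ref{lem:coll} and \eqref{eq:lip} give
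\[
\EE R_1^j\le4\gamma_j^2M^2\tau(1+\tau\rho),\qquad\EE R_2^j\le2\gamma_jM^2\tau\rho,\qquad\EE R_3^j\le8\gamma_jM^2\tau\rho .
\]
The claim follows because $\gamma_jm\tau\le1$.

(ii) Let $h_i=\nabla f_{s_i}(\bar x_i)$ and $r_i=g_i-h_i$, so that $\|r_i\|\le2M$. Take
\begin{equation}\label{eq:anchor}
y_j=x_j+\sum_{j-\tau\le i<j}\gamma_ir_i=x_0-\sum_{i<j-\tau}\gamma_ig_i-\sum_{j-\tau\le i<j}\gamma_ih_i .
\end{equation}
The last expression is $\FF_j$-measurable. Since $\tau\rho\ge1$ and $\omega\ge\rho^2$, and by \eqref{eq:kappa},
\begin{equation}\label{eq:simplify}
\tau+\tau^2\rho\le2\tau^2\rho,\qquad2\tau\rho+4\tau^2\omega\le6\tau^2\omega,\qquad m\rho\le L\omega .
\end{equation}
Lemma~\ref{lem:coll} with $b=4\gamma_jM$ yields
\[
m\,\EE R_1^j\le32m\gamma_j^2M^2\tau^2\rho\le32\gamma_j^2LM^2\tau^2\omega .
\]
Next, $|y_j-\hat x_j|\le\sum_{0<|i-j|\le\tau}\gamma_i(|g_i|+|r_i|)$. By \eqref{eq:smooth} and Lemma~\ref{lem:coll} with $b=6\gamma_jM$,
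\[
\EE R_3^j\le108\gamma_j^2LM^2\tau^2\omega .
\]
In the same way, $\EE\|r_i\|^2\le L^2\,\EE\|P_i(\hat x_i-\bar x_i)\|^2\le24\gamma_i^2L^2M^2\tau^2\omega$.

For $R_2^j$ we exchange the order of summation. If $|i-j|\le\tau$, the step size condition gives $\lambda_j\le2\lambda_i$. Since $r_i$ is supported on $s_i$,
\begin{align*}
\EE\sum_j\lambda_j\gamma_jR_2^j
&\le\sum_i4\lambda_i\gamma_i^2\,\EE\Bigl[\|r_i\|\,\Bigl\|P_i\sum_{i<j\le i+\tau}|g_j|\Bigr\|\Bigr]\\
&\le\sum_i4\lambda_i\gamma_i^2\sqrt{24\gamma_i^2L^2M^2\tau^2\omega}\,\sqrt{6M^2\tau^2\omega}
=48\sum_i\lambda_i\gamma_i^3LM^2\tau^2\omega .
\end{align*}
The constants add up to $32+2\cdot108+2\cdot48=344$.
\end{proof}

For a target accuracy $\epsilon$, define
\[
N=\frac{M^2}{\epsilon m^2},\qquad
\tau_*=\max\Bigl\{\frac1\rho,\ \frac{M}{\sqrt{\epsilon mL\omega}}\Bigr\},\qquad
T_*=N\Bigl(1+\frac\tau{\tau_*}\Bigr).
\]
Here $N$ is the order of the serial iteration count. We can now state the main result.

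\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:tau} and~\ref{asm:M} hold, and let $\epsilon\le\rho M^2/m^2$. Suppose that every term is convex, or that $\hat x_j$ is independent of $s_j$ for every $j$. Then \HW{} attains $\EE\|x_T-x^*\|^2\le\epsilon$ in each of the following cases, where $c$ and $C$ are absolute constants.
\begin{enumerate}
\item[(a)] The step size is $\gamma=c/(mT_*)$, and $T\ge CT_*\log(2a_0/\epsilon)$.
\item[(b)] The step sizes are $\gamma_j=8/(m(j+j_0))$ with $j_0=8\tau+800/\rho$, and $T\ge CT_*$.
\end{enumerate}
In particular, the iteration bound is that of serial SGM, up to a constant, whenever
\[
\tau=\OO\Bigl(\max\Bigl\{\frac n\cdeg,\ \Bigl(\frac n\cdeg\Bigr)^{3/4}\frac M{\sqrt{\epsilon mL}}\Bigr\}\Bigr).
\]
\end{theorem}
\begin{proof}
If the terms are convex, then $R_4^j\ge0$. If $\hat x_j$ is independent of $s_j$, then
\[
\EE R_4^j=\EE\bigl[f(x^*)-f(\hat x_j)-\langle\nabla f(\hat x_j),x^*-\hat x_j\rangle\bigr]\ge0 .
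\]
In both cases Lemma~\ref{lem:master}, with $\nu=T-1$, gives $\lambda_{T-1}a_T\le a_0+\mathcal R$. Define
\[
\Phi(t)=\frac{M^2}{m^2t}\Bigl(1+\min\Bigl\{\tau\rho,\ \frac{\kappa\tau^2\omega}t\Bigr\}\Bigr).
\]
Either $\rho=1/\tau_*$ or $\kappa\omega=N/\tau_*^2$. So for $t\ge T_*$ the minimum is at most $\tau/\tau_*$, and
\begin{equation}\label{eq:Phi}
\Phi(t)\le\epsilon T_*/t .
\end{equation}

(a) We have $N\ge1/\rho$, and $\kappa\omega\ge\rho$ by \eqref{eq:kappa}. Hence $\tau_*\le N$ and $T_*\ge\max\{1,\tau\}$, so Lemma~\ref{lem:errors} applies for $c\le1$. Use part (i) if $\tau\rho<1$, and the better of the two parts otherwise. Since $\sum_{j<T}\lambda_j\le2\lambda_{T-1}/(\gamma m)$, we get
\begin{equation}\label{eq:const}
a_T\le e^{-\gamma mT/2}a_0+\OO\bigl(\Phi(1/(\gamma m))\bigr).
\end{equation}
By \eqref{eq:Phi}, each summand is at most $\epsilon/2$ for suitable $c$ and $C$.

(b) These step sizes also satisfy the hypotheses of Lemma~\ref{lem:errors}. The product $\lambda_j=\prod_{i\le j}\frac{i+j_0}{i+j_0-4}$ telescopes to within a constant factor of $((j+j_0)/j_0)^4$. With $t=T+j_0$, it follows that
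\[
\frac{\sum_{j<T}\lambda_j\gamma_j^2}{\lambda_{T-1}}=\OO\Bigl(\frac1{m^2t}\Bigr),\qquad
\frac{\sum_{j<T}\lambda_j\gamma_j^3}{\lambda_{T-1}}=\OO\Bigl(\frac1{m^3t^2}\Bigr).
\]
Together with \eqref{eq:a0}, this gives $a_T=\OO\bigl(\rho(j_0/t)^4M^2/m^2+\Phi(t)\bigr)$. The first summand is also $\OO(\Phi(t))$. Indeed, $\rho j_0/t=\OO((1+\tau\rho)/t)$ always holds. If $\tau\rho\ge1$, then $j_0=\OO(\tau)$, and so $\rho(j_0/t)^2=\OO(\kappa\tau^2\omega/t^2)$. Now apply \eqref{eq:Phi}.
\end{proof}

\subsection{Comparison with earlier analyses}

\begin{itemize}
\item With $L=\infty$ and independent reads, part (a) recovers the \HW{} theorem of \cite{mania}, up to constants. For smooth terms, the range \eqref{eq:old} is multiplied by $\max\{1,(\cdeg/n)^{1/4}\sqrt{N/\kappa}\}$. If $\Delta_{\mathrm C}=\OO(\cdeg)$, the factor is $\max\{1,\sqrt{N/\kappa}\}$.
\item For convex terms, dependent reads cost only a constant. Appendix~\ref{app} treats nonconvex terms with dependent reads and improves the corresponding result of \cite{mania}.
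\item On dense problems, $\rho=\omega=1$ and the range is $M/\sqrt{\epsilon mL}$. For equal Lipschitz constants, this is $\sqrt\kappa$ times the range $M/(L\sqrt\epsilon)$ of \cite{desa}.
\item Part (b) has no logarithm, and its step sizes do not depend on $\epsilon$, $M$ or $L$. Step sizes of this shifted form were used for \HW{} in \cite{nguyen}.
\end{itemize}

\section{A Matching Lower Bound}

We next show that the order of $T_*$ cannot be improved, even when the terms are convex and the reads are independent.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $m,M,\epsilon>0$ and
\[
0<\rho\le1,\qquad\rho^2\le\omega\le\rho^{3/2},\qquad Cm/\rho\le L<\infty,\qquad\epsilon\le c\rho M^2/m^2 .
\]
Then there are a starting point and an $m$-strongly convex objective, with convex $L$-smooth terms and collision bounds $(\rho,\omega)$, for which the following holds. For every integer $\tau\ge0$, every $T\le cT_*$, and all deterministic step sizes $\gamma_j\in[0,\rho/(100m)]$, some scheduler yields
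\[
\EE\|x_T-x^*\|^2>\epsilon .
\]
Its executions satisfy Assumptions~\ref{asm:tau} and~\ref{asm:M}, and $\hat x_j=\bar x_j$ for all $j$.
\end{theorem}

By \eqref{eq:kappa} and \eqref{eq:a0}, the conditions on $L$ and $\epsilon$ cover, up to constants, all cases in which the problem class is nonempty and nontrivial. The cap on the step sizes admits both rules of Theorem~\ref{thm:upper}. On our instance, even serial SGM diverges with a constant step above $\rho/m$.

Taking $\omega=\rho^{3/2}$ shows that the exponent $3/4$ is optimal. Taking $L$ large shows that the range $n/\cdeg$ of \cite{mania} is optimal when no smoothness is available.

\subsection{Proof of Theorem~\ref{thm:lower}}

The hard terms have two coordinates $(u,w)$ and penalize points outside the wedge $|w|\le\theta u$. Writing one kind of update earlier than the others displaces $w$ for a while. Samples that read the displaced value increase $u$, because this widens the wedge, and these increases accumulate.

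\subsubsection{The objective}

Let $B\ge1$ be a large absolute constant. The requirements on $B$ below do not involve $c$ or $C$. Since $\tau_*\sqrt{\rho/N}\le\max\{(\rho N)^{-1/2},(\rho\kappa)^{-1/2}\}$, we can then choose $c\le1/80$ and $C\ge10$ so that
\begin{equation}\label{eq:small}
\tau_*/N\le\tau_*\sqrt{\rho/N}\le1/(2400B).
\end{equation}
Pick an even $n\in[8/\rho,10/\rho]$. Set $k=\lfloor\rho^3/\omega^2\rfloor$, $\ell=\lfloor n\omega/(4\rho)\rfloor$ and $q=\ell/n$. Both floors have arguments at least one, so each loses at most a factor of two. Therefore
\begin{equation}\label{eq:kq}
q\ge\frac\rho8,\qquad2kq\le\frac12,\qquad\frac\rho{128}\le kq^2\le\frac\rho{16},\qquad\frac\omega{1024}\le kq^3\le\frac\omega{64}.
\end{equation}
Define
\[
\Gamma=\frac{B\tau_*}{mN},\quad\delta=\frac{Mq\Gamma}{64},\quad U=2\sqrt{\frac\epsilon k},\quad\theta=\frac\delta{2U},\quad\mu=\frac m{2q},\quad\mu_0=\frac{mn}2 .
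\]
By \eqref{eq:small} and \eqref{eq:kq}, we have $m\Gamma\le1/2400$ and $\theta=B\tau_*\sqrt{kq^2/N}/256\le1$. Also $\mu,\mu_0\le5m/\rho$, so $\gamma_j\mu$ and $\gamma_j\mu_0$ are at most $1/20$.

Let $H(0)=0$ and $H'(t)=\frac1{32}\min\{L\max\{t,0\},M\}$. The objective has $k$ \emph{blocks}. Each block has its own two coordinates $(u,w)$, which start at zero, and $\ell$ copies of each of the two terms
\[
F_\pm(u,w)=\frac\mu2(u^2+w^2)+H(w-\theta u)+H(-w-\theta u)\mp\frac M8w .
\]
The remaining terms form $k'=(n-2k\ell)/2\ge n/4$ pairs. Each pair has one \emph{private} coordinate $z$, which starts at $M/(2\mu_0)$, and consists of the terms $\frac{\mu_0}2z^2\pm\frac M2z$.

All terms are convex, with smoothness at most $5m/\rho+L/8\le L$. Their average is $\frac m2\|x\|^2$ plus a nonnegative convex function that vanishes at zero. Thus $f$ is $m$-strongly convex and $x^*=0$. The two collision probabilities are at most $4kq^2+2/n\le\rho$ and $8kq^3+4/n^2\le\omega$. The first is at least $\rho/32$, so $\cdeg/n\asymp\rho$. Replicating all terms makes $n$ arbitrarily large without changing the problem.

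\subsubsection{The scheduler}

Every sample reads as soon as it is drawn, so $\hat x_j=\bar x_j$. By default a sample is \emph{serial}, meaning that it completes before the next draw. If $\sum_j\gamma_j<1/(100m)$, all samples are serial.

Otherwise, let $J$ be the shortest final interval of indices with $S:=\sum_{j\in J}\gamma_j\ge1/(100m)$. Then $S\le1/(50m)$. Call an index $j$ \emph{small} if $\gamma_j\le q\Gamma/64$. The \emph{mass} of a set of indices is the sum of $\gamma_j$ over its small indices.

Cut $J$ into at most $T/(\tau+1)+1$ intervals of at most $\tau+1$ indices each. Scan each interval from the left, and close a \emph{segment} whenever its mass reaches $\Gamma$. Every segment has mass in $[\Gamma,2\Gamma]$. Within each interval, pair consecutive segments into \emph{rounds}. This leaves mass less than $3\Gamma$ per interval outside the rounds. The rounds are deterministic.

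During a round, the samples of each block are scheduled as follows.
\begin{enumerate}
\item All their writes are held back.
\item After the first segment, the $w$-writes of its $F_+$ samples are performed.
\item After the second segment, all remaining writes are performed.
\end{enumerate}
There is one exception. As soon as the step sizes of a block's samples in $J$ sum to more than $1/(8\mu)$, the block is \emph{released}: its pending writes are performed at once, and its later samples are serial. A round has at most $\tau+1$ samples, so Assumption~\ref{asm:tau} holds.

We now verify Assumption~\ref{asm:M}. The private coordinates stay in $|z|\le M/(2\mu_0)$, where their gradients are at most $M$. The partial derivatives of $F_\pm-\frac\mu2(u^2+w^2)$ are at most $M/6$ in absolute value. Hence a serial step preserves every square $[-W,W]^2$ with $W\ge M/(6\mu)$. Also $\|\nabla F_\pm\|\le\sqrt2\cdot2M/3\le M$ on the square with $W=M/(2\mu)$.

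A block enters $J$ inside the square with $W=M/(6\mu)$. From then until its release, or until the end if it is never released, its step sizes total at most $1/(8\mu)+1/(20\mu)<1/(3\mu)$. By induction over the writes, it stays in the square with $W=M/(2\mu)$. Later serial steps preserve that square.

\subsubsection{Constraints on the step sizes}

From now on suppose that $a_T\le\epsilon$. Let $b_j$ be the expected squared norm of the private coordinates after $j$ samples. Each private coordinate is chosen with probability $2/n$. Its square then has conditional mean $(1-\gamma_j\mu_0)^2z^2+\gamma_j^2M^2/4$. Therefore
\[
b_{j+1}\ge(1-2\gamma_jm)b_j+\frac{\gamma_j^2M^2}8,\qquad
b_0=\frac{k'M^2}{m^2n^2}\ge\frac{\rho M^2}{40m^2}\ge2\epsilon .
\]
If $\sum_j\gamma_j<1/(100m)$, then $b_T\ge\frac{49}{50}b_0>\epsilon$, which is impossible. So $J$ is defined, and $\epsilon\ge b_T\ge(1-2mS)\frac{M^2}8\sum_{j\in J}\gamma_j^2$. With the Cauchy--Schwarz inequality, this gives
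\begin{equation}\label{eq:serial}
\sum_{j\in J}\gamma_j^2\le\frac9{m^2N},\qquad T\ge\frac{S^2}{\sum_{j\in J}\gamma_j^2}\ge\frac N{90000}.
\end{equation}
Since $q\tau_*\ge1/8$, the indices of $J$ that are not small have total step size at most
\[
\frac{64}{q\Gamma}\sum_{j\in J}\gamma_j^2\le\frac{576}{mBq\tau_*}\le\frac{4608}{mB}\le\frac S4
\]
for large $B$. Suppose, toward a contradiction, that
\begin{equation}\label{eq:short}
T\le\frac{\tau+1}{2400m\Gamma}.
\end{equation}
The mass outside the rounds is then at most $3\Gamma(T/(\tau+1)+1)\le1/(400m)\le S/4$. The rounds thus have total mass at least $S/2$, and their number is $K\ge S/(8\Gamma)\ge1/(800m\Gamma)$.

\subsubsection{Putting it all together}

Fix a block. Call a round \emph{good} if, in each of its two segments, the block's $F_+$ samples have mass at least $q\Gamma/2$. In a segment of mass $\Gamma'\ge\Gamma$, their mass has mean $q\Gamma'$ and variance at most $(q\Gamma/64)\,q\Gamma'$. By Chebyshev's inequality, a segment fails with probability at most $1/16$, and a round with probability at most $1/8$.

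By Markov's inequality, more than half of the rounds fail with probability at most $1/4$. The same inequality bounds the probability of release by $8\mu\cdot2qS=8mS<1/4$. Thus, with probability at least $1/2$, the block is never released and at least $K/2$ rounds are good. We show that on this event its final value of $u$ is at least $7U/8$.

Group the block's samples in $J$ by round, letting each sample outside the rounds form its own group. All samples of a group read the same $u$. A group with total step size $G$ replaces $u$ by $(1-\mu G)u$ plus the increments
\[
\gamma_j\theta\bigl(H'(\hat w_j-\theta u)+H'(-\hat w_j-\theta u)\bigr)\ge\gamma_j\theta H'(|\hat w_j|-\theta u)\ge0,
\]
where $\hat w_j$ is the value of $w$ read by sample $j$. The serial steps before $J$ have the same form, so $u\ge0$ when $J$ begins. The factors $1-\mu G$ over $J$ have product at least $7/8$. Hence the final $u$ is at least $7/8$ of its value at the start of any round. It is also at least $7/8$ of the sum $\Pi$ of all increments in $J$. It remains to show that $\Pi\ge U$ if every round starts with $u\le U$.

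Consider a good round. If it starts with $|w|\ge\delta$, every sample of the block in its first segment reads $|\hat w_j|\ge\delta$. Otherwise, since $\mu\delta=mM\Gamma/128\le M/32$, the $F_+$ samples of the first segment have
\[
-\partial_wF_+\ge M/8-M/32-\mu\delta\ge M/16 .
\]
Their writes raise $w$ by at least $(M/16)(q\Gamma/2)=2\delta$, so the block's samples in the second segment read $\hat w_j\ge\delta$. In either case, as $\theta u\le\delta/2$, the round contributes at least $(q\Gamma/2)\theta H'(\delta/2)$ to $\Pi$.

Summing over the good rounds gives $\Pi\ge q\theta H'(\delta/2)/(3200m)$. By \eqref{eq:kq}, there is an absolute constant $c_1>0$, independent of $B$, with
\[
kU\Pi\ge\frac{kq\,\delta H'(\delta/2)}{6400m}\ge c_1\frac{M^2}m\min\{L\omega\Gamma^2,\ \rho\Gamma\}\ge c_1B\epsilon .
\]
The last step uses $\Gamma=B\tau_*\epsilon m/M^2$ and the two entries in the definition of $\tau_*$. For $B\ge4/c_1$ we obtain $kU\Pi\ge4\epsilon=kU^2$, that is, $\Pi\ge U$.

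Adding the contributions of the $k$ blocks gives
\[
a_T\ge\frac k2\Bigl(\frac{7U}8\Bigr)^2=\frac{49}{32}\epsilon,
\]
a contradiction. So \eqref{eq:short} fails, and $T>(\tau+1)N/(2400B\tau_*)$. Together with \eqref{eq:serial}, this shows that $a_T\le\epsilon$ forces $T>cT_*$, after decreasing $c$ if necessary.\qed

\section{\HW{} without a Gradient Bound}\label{sec:unbounded}

A strongly convex function has unbounded gradients on $\RR^d$, so Assumption~\ref{asm:M} restricts the trajectory \cite{leblond,nguyen}. We now drop it while still allowing dependent reads. Put
\[
\Delta=\max_vp_v,\qquad\sigma^2=\EE\|\nabla f_s(x^*)\|^2,\qquad
\beta^2=\sum_vp_v\bigl(\EE|[\nabla f_s(x^*)]_v|\bigr)^2 .
\]
The Cauchy--Schwarz inequality gives $\beta\le\Delta\sigma$. Writing $\beta^2=\EE\langle P_s|\nabla f_{s'}(x^*)|,|\nabla f_{s''}(x^*)|\rangle$ also gives $\beta^2\le\omega\max_e\|\nabla f_e(x^*)\|^2$.

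\begin{theorem}\label{thm:unbounded}
Let the terms be convex, let $L<\infty$, and let Assumption~\ref{asm:tau} hold. For $\eta\in(0,1)$, set $\Lambda=\lceil6(2\tau+1)\Delta+\log_2(dT/\eta)\rceil$. There is an event $\mathcal G$, depending only on the samples, with $\Pr(\mathcal G)\ge1-\eta$ and the following property. For every constant step size $\gamma\le1/(25L\Lambda)$,
\[
\EE\bigl[\|x_T-x^*\|^2\,\mathbf 1_{\mathcal G}\bigr]\le e^{-\gamma mT/2}a_0+\frac{5\gamma\sigma^2}m+80\kappa\gamma^2\tau^2\beta^2 .
\]
\end{theorem}

Take $\gamma$ to be a small multiple of $\min\{1/(L\Lambda),\ \epsilon m/\sigma^2,\ \sqrt{\epsilon/\kappa}/(\tau\beta)\}$. The right-hand side is then at most $\epsilon$ once
\[
T\ge\OO(1)\Bigl(\kappa\Lambda+\frac{\sigma^2}{\epsilon m^2}+\frac{\tau\beta\sqrt\kappa}{m\sqrt\epsilon}\Bigr)\log\frac{2a_0}\epsilon .
\]
Up to the logarithm in $\Lambda$, this is the serial bound of \cite{needell} whenever
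\[
\tau=\OO\Bigl(\frac1\Delta\sqrt{1+\frac{\sigma^2}{\epsilon mL}}\Bigr).
\]
For cores that read before sampling, the sparsity conditions in \cite{leblond} and \cite{smj} are $\tau=\OO(\Delta^{-1/2})$ and $\tau=\OO(\Delta^{-1})$, respectively.

\subsection{Proof of Theorem~\ref{thm:unbounded}}

Let $\mathcal G$ be the event that no coordinate belongs to $\Lambda$ samples in any window of at most $2\tau+1$ consecutive samples. A union bound gives
\[
\Pr(\mathcal G^c)\le dT\binom{2\tau+1}\Lambda\Delta^\Lambda\le dT(e/6)^\Lambda\le\eta .
\]
Let $\nu$ be the first $j$ for which $s_0,\dots,s_j$ violate this condition, and let $\nu=T-1$ on $\mathcal G$. Then $\{j\le\nu\}\in\FF_j$. Modify the execution by drawing no sample after $s_\nu$ and letting the pending samples finish. On $\mathcal G$ nothing changes.

In the modified execution, every coordinate belongs to at most $\Lambda$ samples of any window. The bounds \eqref{eq:mismatch} still hold. All iterates are bounded, because there are at most $T$ updates and the gradients are Lipschitz. Sums below run over indices at most $\nu$ unless stated otherwise. By \eqref{eq:kappa}, $m\le L\Delta$, so $\gamma m\max\{1,\tau\}\le1$ and $\lambda_j\le2\lambda_i$ for $|i-j|\le\tau$.

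Use the anchors \eqref{eq:anchor}, now with $h_i=\nabla f_{s_i}(x^*)$ and $r_i=g_i-h_i$. For a sequence $z$, write $A_j(z)=\sum_{0<|i-j|\le\tau}|z_i|$. Then
\[
|y_j-x_j|\le\gamma A_j(r),\qquad|y_j-\hat x_j|\le\gamma\bigl(2A_j(r)+A_j(h)\bigr).
\]
Set $Q=\sum_j\lambda_j\|r_j\|^2$ and $V=\sum_j\lambda_j\|P_jA_j(h)\|^2$. Each coordinate of $A_j(r)$ has at most $\Lambda$ nonzero summands, so $[A_j(r)]_v^2\le\Lambda\sum_{0<|i-j|\le\tau}[r_i]_v^2$. For fixed $i$ and $v$, at most $2\tau$ indices $j$ satisfy $0<|i-j|\le\tau$, and at most $\Lambda$ of them have $v\in s_j$. Hence
\[
\sum_j\lambda_j\|A_j(r)\|^2\le4\tau\Lambda Q,\qquad\sum_j\lambda_j\|P_jA_j(r)\|^2\le2\Lambda^2Q .
\]
Exchanging the order of summation also gives
\[
\sum_j\lambda_j\langle|h_j|,A_j(r)\rangle\le2\sum_i\lambda_i\langle|r_i|,A_i(h)\rangle\le2\sqrt{QV}.
\]
These inequalities and \eqref{eq:smooth} bound the first four error terms on every sample path:
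\begin{align*}
\sum_j\lambda_jR_0^j&\le2Q+2\sum_j\lambda_j\|h_j\|^2,\\
\sum_j\lambda_jR_1^j&\le4\gamma^2\tau\Lambda Q,\\
\sum_j\lambda_jR_2^j&\le2\gamma\Lambda Q+2\gamma\sqrt{QV}\le2\gamma\Lambda Q+\frac Q{4L}+4\gamma^2LV,\\
\sum_j\lambda_jR_3^j&\le\gamma^2L(8\Lambda^2Q+V).
\end{align*}
A convex $L$-smooth term satisfies $D_s(y,x)\ge\|\nabla f_s(y)-\nabla f_s(x)\|^2/(2L)$ \cite[Theorem 2.1.5]{nesterov}. Thus $\sum_j\lambda_jR_4^j\ge Q/(2L)$.

Insert these bounds in Lemma~\ref{lem:master}. The coefficient of $\gamma Q$ is at most
\[
2\gamma+8\gamma\Lambda+16\gamma^2L\Lambda^2-\frac1{2L}\le\frac1L\Bigl(\frac{10}{25}+\frac{16}{625}-\frac12\Bigr)<0,
\]
so $Q$ can be dropped. The remaining terms involve only the independent vectors $h_i$, and they can only increase if we extend the sums to all $T$ samples. After this extension, $A_j(h)$ is independent of $s_j$, and expanding the square gives
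\[
\EE\|P_jA_j(h)\|^2\le2\tau\Delta\sigma^2+4\tau^2\beta^2 .
\]
Consequently,
\[
\lambda_{T-1}\EE\bigl[\|x_T-x^*\|^2\mathbf 1_{\mathcal G}\bigr]\le a_0+\gamma\sum_{j<T}\lambda_j\bigl(2\gamma\sigma^2+10\gamma^2L(2\tau\Delta\sigma^2+4\tau^2\beta^2)\bigr).
\]
The theorem follows from $\gamma\sum_{j<T}\lambda_j\le2\lambda_{T-1}/m$ and $\gamma L\tau\Delta\le1/300$.\qed

\section{Conclusions and Open Problems}

With bounded gradients, convex terms and sample-dependent timing, \HW{} needs $\Theta(N(1+\tau/\tau_*))$ iterations in the worst case. Collisions of two samples set the threshold at low accuracy, and collisions of three samples set it at high accuracy. Independent reads do not change the answer. Several questions remain.
\begin{enumerate}
\item Theorem~\ref{thm:lower} concerns the final memory contents and deterministic step sizes. Can averaging or adaptive step sizes raise the threshold?
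\item Can the logarithm and the exceptional event in Theorem~\ref{thm:unbounded} be removed?
\item We have no matching lower bound for nonconvex terms with dependent reads. Is the range in Appendix~\ref{app} sharp?
\end{enumerate}

\appendix
\section{Nonconvex Terms with Dependent Reads}\label{app}

Here the terms are smooth but need not be convex, and the reads may depend on the samples. In this setting, \cite[Appendix A]{mania} obtains the range $\OO(\min\{n/\cdeg,M^2/(\epsilon L^2)\})$. The next theorem gives the range $\OO\bigl((n/\cdeg)\,M/(L\sqrt\epsilon)\bigr)$, which is always at least as large.

\begin{theorem}
Let Assumptions~\ref{asm:tau} and~\ref{asm:M} hold, with $L<\infty$ and $\epsilon\le\rho M^2/m^2$. Then Theorem~\ref{thm:upper}(a) holds without convex terms or independent reads if $\tau_*$ is replaced by $\tau_\dagger=M/(\rho L\sqrt\epsilon)$.
\end{theorem}
\begin{proof}
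Only $R_4^j$ needs a new bound. Let $\gamma m\max\{1,\tau\}\le1$, $r_j=g_j-\nabla f_{s_j}(\bar x_j)$, and $z=\bar x_{\max\{j-\tau,0\}}$. Expanding the divergences gives
\[
R_4^j=D_j(x^*,\bar x_j)+D_j(\bar x_j,\hat x_j)+\langle r_j,\bar x_j-z\rangle+\langle r_j,z-x^*\rangle .
\]
Since $\bar x_j$ is independent of $s_j$, strong convexity gives
\[
\EE D_j(x^*,\bar x_j)\ge\tfrac m4\EE\|z-x^*\|^2-\tfrac m2\EE\|\bar x_j-z\|^2 .
\]
By \eqref{eq:smooth} and \eqref{eq:mismatch}, $\|r_j\|$ is at most $\gamma LM$ times the number of indices $i$ with $0<|i-j|\le\tau$ and $s_i\cap s_j\ne\emptyset$. This number is independent of $z$ and has mean at most $2\tau\rho$. Hence
\[
\EE\langle r_j,z-x^*\rangle\ge-2\gamma LM\tau\rho\,\EE\|z-x^*\|\ge-\tfrac m4\EE\|z-x^*\|^2-\frac{4(\gamma LM\tau\rho)^2}m .
\]
It remains to bound
\[
m\,\EE\|\bar x_j-z\|^2,\qquad\EE|D_j(\bar x_j,\hat x_j)|,\qquad\EE\bigl[\|r_j\|\,\|P_j(\bar x_j-z)\|\bigr].
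\]
We have $|\bar x_j-z|\le\gamma\sum_{j-2\tau\le i<j}|g_i|$. By Lemma~\ref{lem:coll}, \eqref{eq:lip} and $\|r_j\|\le2M$, each of the three quantities is $\OO(\gamma M^2(1+\tau\rho))$. If $\tau\rho\ge1$, each is also $\OO(\gamma^2LM^2\tau^2\omega)$, by Lemma~\ref{lem:coll}, \eqref{eq:smooth}, \eqref{eq:simplify} and the Cauchy--Schwarz inequality. These are the orders that already appear in Lemma~\ref{lem:errors}. Thus \eqref{eq:const} becomes
\[
a_T\le e^{-\gamma mT/2}a_0+\OO\bigl(\Phi(1/(\gamma m))+(\gamma\kappa M\tau\rho)^2\bigr).
\]
Since $m\omega\le m\rho\le L\rho^2$, we have $\tau_\dagger\le\tau_*$. The step size $\gamma=c/(mN(1+\tau/\tau_\dagger))$ is therefore admissible, and \eqref{eq:Phi} gives $\Phi(1/(\gamma m))\le c\epsilon$. Finally, $(\gamma\kappa M\tau\rho)^2\le c^2\epsilon$, and the claim follows for small $c$.
\end{proof}

\end{document}
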